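\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\vc}[1]{\boldsymbol{#1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ArgMax}{\mathtt{ArgMax}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Distributed Private Selection from a Secret Rounding Offset:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the selection problem, $n$ users hold vectors in $\{0,1\}^d$ and seek a coordinate where their sum is nearly maximal.
Damg{\aa}rd, Keller, Nelson, Orlandi and Pagh proposed a protocol in which servers add noise to a secret-shared sum, truncate their shares, and securely compute an argmax.
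Their main result asserts $(\eps,2^{-\kappa})$-differential privacy against a semi-honest minority, with error $O(\log(d)/\eps)$ beyond the truncation error.
We show that the privacy claim is false as stated whenever at least one bit is truncated.
It can be restored by changing one local step: each server rounds with a secret random offset, the same for all coordinates.
With this change, and with explicit share sizes, we prove the full privacy guarantee and halve the noise term of the error bound.
The proof consists of a one-line chain of inequalities, a tail bound, and the fact that a uniform mask hides a small shift.
\end{abstract}

\section{Introduction}\label{sec:intro}

A trusted curator can privately announce the winner of a vote by adding noise to the tallies and reporting which is largest~\cite{DR14}.
Steinke~\cite{Ste20} suggested replacing the curator with several servers running secure multi-party computation (MPC).
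Damg{\aa}rd et al.~\cite{DKNOP23} made this efficient by letting the servers drop the lowest $c$ bits of their shares before any comparison.

Their main result (Corollary~3.1 with Lemma~3; all numbering refers to the June 2023 arXiv version) concerns $k=2t+1$ servers.
Put $h=t+1$ and $\gamma=2^c$.
The result says that the view of any $t$ semi-honest servers is $(\eps,2^{-\kappa})$-differentially private, and that the error is at most $h\gamma+16\ln(d)/\eps$ with probability at least $1-2/d$.

\emph{This statement is false for every $c\ge1$, so we cannot prove it for the protocol as printed.}
Our contributions are the following.
\begin{itemize}
\item We give a rounding rule for which noisy argmax has a one-line privacy proof (Section~\ref{sec:central}).
\item We prove both guarantees for the protocol with this rule, for all $\eps$, $\kappa$, $t$ and $c$, and with $8$ in place of $16$ (Theorem~\ref{thm:main}).
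The new rule needs no communication, and for $c=0$ it is the original rule.
Where \cite{DKNOP23} assumes that the shares and the modulus are large enough, we give explicit sizes; our shares are somewhat longer (Section~\ref{sec:details}).
\item We give a counterexample for the original rule, and prove the weaker guarantee that it does satisfy (Section~\ref{sec:original}).
\end{itemize}

\paragraph{Problem formulation.}
The data are $\vc x^{(1)},\dots,\vc x^{(n)}\in\{0,1\}^d$, with sum $\vc x$.
The \emph{error} of an index $o$ is $\max_\ell x_\ell-x_o$.
We write $\vc e_i$ for the $i$th unit vector and $\one$ for the all-ones vector.
Floors act coordinatewise.
As in \cite[Appendix~A.2]{DKNOP23}, ties in an argmax go to the largest index.

\paragraph{Differential privacy.}
Two datasets are \emph{neighbors} if they differ in one user's vector.
Their sums then satisfy $\|\vc x-\vc x'\|_\infty\le1$.

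\begin{definition}[\cite{DR14}]
A mechanism $\mathcal A$ is \emph{$(\eps,\delta)$-differentially private} if $\Pr[\mathcal A(D)\in Z]\le e^\eps\Pr[\mathcal A(D')\in Z]+\delta$ for all neighbors $D,D'$ and all events $Z$.
We omit $\delta$ when it is zero.
\end{definition}

Throughout, $\eps>0$, $q=e^{-\eps/2}$ and $p=1-q$.
A \emph{geometric vector} $\vc\eta$ has $d$ independent integer entries with $\Pr[\eta_i\ge m]=q^m$ for $m=0,1,2,\dots$.

\paragraph{Technical overview.}
The usual analysis of noisy argmax raises the winner's noise by $2$ to make up for a change in the data.
It relies on the fact that adding $1$ to every score does not change the winner.
Rounding destroys this symmetry, since a rival may cross a rounding boundary while the winner does not.
A uniform offset common to all coordinates restores the symmetry in distribution, which is all that the analysis needs.

For the protocol, we move the data and all honest noise into the share of one honest server.
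The masks hide this move, and afterwards that server is running the central algorithm on a translated input.
Compared with \cite{DKNOP23}, we need no sensitivity analysis of rounding, no separate unrounded case, and no intermediate functionality with leakage.

\section{The algorithm in the central model}\label{sec:central}

Let $\M(\vc x)$ be the output of Algorithm~\ref{alg:central}.

\begin{algorithm}[H]
\caption{Shift-and-round}\label{alg:central}
\begin{algorithmic}[1]
\State \textbf{Input:} $\vc x\in\Z^d$ \qquad \textbf{Parameters:} $\eps>0$ and an integer $\gamma\ge1$
\State Independently sample a geometric vector $\vc\eta$ and one uniform $u\in\{0,\dots,\gamma-1\}$.
\State \textbf{Output:} $\argmax\,\lfloor(\vc x+\vc\eta+u\one)/\gamma\rfloor$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:central}
If $\vc x,\vc x'\in\Z^d$ and $\|\vc x-\vc x'\|_\infty\le1$, then $\Pr[\M(\vc x)=i]\le e^\eps\Pr[\M(\vc x')=i]$ for all $i$.
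\end{lemma}

\begin{proof}
We claim that
\begin{equation}\label{eq:chain}
\Pr[\M(\vc x)=i]=\Pr[\M(\vc x+\one)=i]\le\Pr[\M(\vc x'+2\vc e_i)=i]\le e^\eps\Pr[\M(\vc x')=i].
\end{equation}
For the equality, $u+1$ is uniform on $\{1,\dots,\gamma\}$, and the offsets $\gamma$ and $0$ give the same winner.
For the first inequality, passing from $\vc x+\one$ to $\vc x'+2\vc e_i$ does not lower coordinate $i$ and does not raise any other. So for fixed $\vc\eta$ and $u$, if $i$ won before, it still wins.
For the last inequality, the event $\eta_i\ge2$ has probability $q^2=e^{-\eps}$, and conditioned on it $\vc\eta$ is distributed as a geometric vector plus $2\vc e_i$.
\end{proof}

\section{Secure computation of private selection}\label{sec:mpc}

The servers generate noise as in \cite{GX17,DKNOP23}.
Let $\mathrm{NB}(\lambda,p)$ be the negative binomial distribution on $\{0,1,\dots\}$, with generating function $(p/(1-qX))^\lambda$.
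Each server $S_j$ samples a vector $\vc r^{(j)}$ of $d$ independent $\mathrm{NB}(1/h,p)$ entries.
Let $\vc\rho=\sum_{j=1}^k\vc r^{(j)}$.

\begin{lemma}\label{lem:noise}
Any $h$ of the $\vc r^{(j)}$ sum to a geometric vector, and $\Pr[\|\vc\rho\|_\infty>s]\le2de^{-\eps s/4}$ for all $s\ge0$.
\end{lemma}

\begin{proof}
The first claim follows by multiplying generating functions.
Since $k<2h$, it shows that $\vc\rho$ is stochastically dominated by a sum of two geometric vectors.
Each of their $2d$ entries exceeds $s/2$ with probability at most $q^{s/2}$.
\end{proof}

\subsection{Secret sharing and truncation}

The servers communicate over private channels.
The adversary observes the internal state of a fixed set of $t$ of them, and everyone follows the protocol.
We call $S_1,\dots,S_h$ the \emph{computing} servers and the others the \emph{supporting} servers.

A \emph{mask} is a tuple $\vc m=(\vc m^{(1)},\dots,\vc m^{(h)})$ with sum zero whose first $h-1$ vectors are independent and uniform in $\{0,\dots,L-1\}^d$.
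To \emph{share} $\vc v\in\Z^d$, draw a fresh mask, add $\vc v$ to its last vector, and send the $j$th vector to $S_j$.
The next lemma says that it hardly matters where in the tuple $\vc v$ is placed.

\begin{lemma}\label{lem:move}
Let $\vc w,\vc w'$ be fixed $h$-tuples of nonnegative integer vectors with the same sum $\vc v$.
If $\vc m$ is a mask, then $\vc m+\vc w$ and $\vc m+\vc w'$ are within total variation distance $2\|\vc v\|_1/L$.
\end{lemma}

\begin{proof}
Both tuples sum to $\vc v$, so it suffices to compare their first $h-1$ vectors.
Shifting a uniform variable on $L$ consecutive integers by an integer $s$ changes its distribution by at most $|s|/L$.
The entries are independent, so the distance is at most $\sum_j\|\vc w^{(j)}-\vc w'^{(j)}\|_1/L\le2\|\vc v\|_1/L$.
\end{proof}

\paragraph{Truncation error.}
Suppose that $\vc z=\sum_{j=1}^h\vc z^{(j)}$ and $\vc y=\sum_{j=1}^h\lfloor(\vc z^{(j)}+u_j\one)/\gamma\rfloor$, where $0\le u_j<\gamma$.
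Each floor loses less than $1$.
With $U=\sum_ju_j\in[0,h\gamma)$, we get
\begin{equation}\label{eq:trunc}
z_\ell+U-h\gamma<\gamma y_\ell\le z_\ell+U\qquad\text{for all }\ell.
\end{equation}

\subsection{The repaired distributed protocol}\label{sec:protocol}

Algorithm~\ref{alg:mpc} is Algorithm~4 of \cite{DKNOP23} with a new Line~\ref{line:trunc}; the original rounds $\vc z^{(j)}/\gamma$ to the nearest integer.
Given $\kappa\ge1$, we choose the mask range $L$ and the modulus $2^a$ according to
\begin{equation}\label{eq:param}
\beta=\frac{2^{-\kappa}}{2(1+e^\eps)},\qquad
R=\frac{8\ln(d/\beta)}{\eps},\qquad
L\ge\frac{2d(n+R)}{\beta},\qquad
2^a\ge\frac{n+R}{\gamma}+2h.
\end{equation}
The subroutine $\ArgMax$ adds its input vectors modulo $2^a$, represents the entries in $[-h,2^a-h)$, and reveals only their argmax.
Like \cite{DKNOP23}, we take its secure implementation from the MPC literature (Section~\ref{sec:details}).

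\begin{algorithm}[H]
\caption{Distributed shift-and-round}\label{alg:mpc}
\begin{algorithmic}[1]
\State \textbf{Input:} Each user $i$ shares $\vc x^{(i)}$.
\State Each server $S_j$ samples $\vc r^{(j)}$. Each supporting server shares its $\vc r^{(j)}$.
\State Each computing server $S_j$ lets $\vc z^{(j)}$ be $\vc r^{(j)}$ plus all the shares it received.
\State It draws a secret uniform $u_j\in\{0,\dots,\gamma-1\}$ and sets $\vc y^{(j)}=\lfloor(\vc z^{(j)}+u_j\one)/\gamma\rfloor$.\label{line:trunc}
\State \textbf{Output:} $o=\ArgMax(\vc y^{(1)}\bmod2^a,\dots,\vc y^{(h)}\bmod2^a)$
\end{algorithmic}
\end{algorithm}

\paragraph{Correctness.}
Here $\vc z=\vc x+\vc\rho$.
Call the noise \emph{small} if $\|\vc\rho\|_\infty\le R$.
By Lemma~\ref{lem:noise}, this fails with probability at most $2\beta^2/d\le\beta$.
For small noise, \eqref{eq:trunc} and \eqref{eq:param} give $-h<y_\ell<2^a-h$ for all $\ell$, and hence $o=\argmax\vc y$.
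Applying \eqref{eq:trunc} to $y_o\ge y_\ell$ then gives $z_o>z_\ell-h\gamma$.
Since $\vc\rho\ge0$, the error is at most $h\gamma+\|\vc\rho\|_\infty$.
Finally, Lemma~\ref{lem:noise} gives $\|\vc\rho\|_\infty\le8\ln(d)/\eps\le R$ with probability at least $1-2/d$.

\paragraph{Security.}
The adversary sees $(V,o)$, where $V$ consists of the random choices of the corrupted servers and the shares they receive.
The noise of the $h$ honest servers sums to a geometric vector $\vc\eta$.
Since $h>t$, some computing server $S_g$ is honest.

Call the users and the honest supporting servers \emph{dealers}.
We may regard the noise of an honest computing server as part of the share it gets from the first user, since this changes neither $V$ nor any $\vc z^{(j)}$.
Each dealer then hands out $\vc m+\vc w$, where $\vc m$ is a fresh mask and $\vc w$ is a tuple of nonnegative vectors determined by the data and the noise.
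Over all dealers, these vectors add up to $\vc x+\vc\eta$.

Define a \emph{reference experiment} by two changes.
Every dealer places the whole sum of its tuple $\vc w$ in position $g$, leaving the bare mask in the other positions.
Also, $o=\argmax\vc y$ is computed over the integers.

\emph{The distributions of $(V,o)$ in the two experiments are within distance $2\beta$.}
Fix any small noise.
In both experiments, $(V,o)$ is then the same function of the dealers' tuples and of further random choices independent of them.
The tuples are independent, so Lemma~\ref{lem:move} bounds the distance by $2\|\vc x+\vc\eta\|_1/L\le2d(n+R)/L\le\beta$.
Noise that is not small contributes at most another $\beta$.

\emph{The reference experiment is $\eps$-differentially private.}
Fix all random choices except the honest noise and $u_g$.
This determines $V$, every $\vc y^{(j)}$ with $j\ne g$, and the integer vector
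\[
\vc b=(\vc z^{(g)}-\vc x-\vc\eta)+\gamma\sum_{j\ne g}\vc y^{(j)},
\]
and none of them depends on the data.
Now $\vc y=\lfloor(\vc b+\vc x+\vc\eta+u_g\one)/\gamma\rfloor$, so $o$ is distributed as $\M(\vc b+\vc x)$.
Apply Lemma~\ref{lem:central} and average over the fixed choices.

Consequently, for neighbors $D,D'$ and any event $Z$ concerning $(V,o)$,
\[
\Pr\nolimits_D[Z]\le\Pr\nolimits^{\rm ref}_D[Z]+2\beta
\le e^\eps\Pr\nolimits^{\rm ref}_{D'}[Z]+2\beta
\le e^\eps\Pr\nolimits_{D'}[Z]+2\beta(1+e^\eps).
\]
The last term equals $2^{-\kappa}$. We have proved the following.

\begin{theorem}\label{thm:main}
Let $k=2t+1\ge3$, $h=t+1$ and $\gamma=2^c$ with $c\ge0$.
With parameters \eqref{eq:param}, the joint view of any $t$ semi-honest servers in Algorithm~\ref{alg:mpc}, including the output, is $(\eps,2^{-\kappa})$-differentially private.
With probability at least $1-2/d$, the error is at most $h\gamma+8\ln(d)/\eps$.
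\end{theorem}

\subsection{Details on $\ArgMax$ and the parameters}\label{sec:details}

The only external result we use is the following~\cite{BGW88,AL17}.
For $t<k/2$, any function on a finite domain can be computed by $k$ parties over private channels so that the joint view of any $t$ semi-honest parties can be sampled exactly from their inputs and the output.
The corrupted servers' inputs to $\ArgMax$ are determined by $V$.
Their view of the subroutine is therefore a randomized function of $(V,o)$ and costs no privacy.
The faster implementation in \cite{DKNOP23}, built from \cite{EGKRS20,ACDEY19}, can be used instead, since the new offsets affect only its inputs.
An implementation with simulation error $\sigma$ adds $(1+e^\eps)\sigma$ to $\delta$.

The choice $a=\log_2n-c+1$ made in \cite{DKNOP23} satisfies \eqref{eq:param} whenever $n\ge R+2h\gamma$.
Our masks need $\kappa+\log_2(n+R)+\log_2d+O(1+\eps)$ bits, whereas the noise shares there have $\kappa+\log_2n$ bits.
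The mask length does not affect the cost of $\ArgMax$.
Some dependence on $d$ is unavoidable, even for $c=0$.
For $k=3$, the share that $S_2$ gets from a user has a positive entry with probability $1-(1-1/L)^d$ if the user holds $\one$, and never if the user holds $\vc0$.

\section{Evaluation of the original truncation rule}\label{sec:original}

This section is not needed for Theorem~\ref{thm:main}.
Let $c\ge1$.
The \emph{original protocol} rounds to the nearest integer, with halves rounded up, say.
It is thus Algorithm~\ref{alg:mpc} with every $u_j$ fixed to $\gamma/2$.

The privacy proof in \cite[Appendix~A.2]{DKNOP23} uses the inequality $\Pr[Y\ge y]\le e^\eps\Pr[Y\ge y+2]$, where $Y$ is a rounded noisy score.
But two steps of $Y$ correspond to $2\gamma$ steps of the noise, so for large $y$ the ratio of these probabilities is $e^{\gamma\eps}$.
The conclusion fails as well.

\begin{proposition}\label{prop:false}
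Fix $\eps>0$, $c\ge1$, $t\ge1$ and $d=2$.
There is $\delta_0>0$ such that, for all sufficiently large $n$, all multiples $L$ of $\gamma$ and all $a$ with $2^a\ge n/\gamma$, the view of $S_1,\dots,S_t$ in the original protocol is not $(\eps,\delta_0)$-differentially private.
\end{proposition}

\begin{proof}
Let $\gamma/2-1$ users hold $(1,1)$, let one user hold either $(1,0)$ or $(0,1)$, and let the others hold $(0,0)$.
The two sums are $\vc x=(\gamma/2,\gamma/2-1)$ and $\vc x'=(\gamma/2-1,\gamma/2)$.

First consider the central scores $\lfloor(\vc x+\vc\eta)/\gamma+\one/2\rfloor$, with $\vc\eta$ geometric.
Let $W$ be the probability that index $1$ wins, and define $W'$ likewise for $\vc x'$. Then
\[
W=\Pr\big[\lfloor\eta_1/\gamma\rfloor>\lfloor(\eta_2-1)/\gamma\rfloor\big],\qquad
W'=\Pr\big[\lfloor(\eta_1-1)/\gamma\rfloor>\lfloor\eta_2/\gamma\rfloor\big].
\]
The variables $\lfloor\eta_i/\gamma\rfloor$ are independent and geometric with ratio $q^\gamma$, so
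\[
\theta:=\Pr\big[\lfloor\eta_1/\gamma\rfloor>\lfloor\eta_2/\gamma\rfloor\big]=\frac{q^\gamma}{1+q^\gamma}<\frac q{1+q}.
\]
Conditioning on whether $\eta_2=0$ gives $W=p+q\theta$.
Conditioning on whether $\eta_1=0$ gives $W'=q\theta$.
Therefore
\[
W-e^\eps W'=p\big(1-\theta(1+q)/q\big)>0.
\]

In the protocol, let $\vc\eta$ be the total honest noise.
Let $E$ be the event that $\vc r^{(j)}=\vc0$ and $\vc z^{(j)}\equiv\vc0\pmod\gamma$ for all $j\le t$.
The adversary can recognize $E$.
Whatever the data and noise, the first user's mask makes these $2t$ residues independent and uniform.
So $E$ is independent of $\vc\eta$ and has probability $p^{2t/h}\gamma^{-2t}$ on both datasets.

On $E$, the corrupted servers divide exactly, and $\vc y$ equals the vector of central scores above.
The probability that it wraps around modulo $2^a$ tends to $0$ as $n\to\infty$, uniformly in $L$ and $a$.
Hence
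\[
\Pr\nolimits_{\vc x}[E,\ o=1]-e^\eps\Pr\nolimits_{\vc x'}[E,\ o=1]\ \longrightarrow\ p^{2t/h}\gamma^{-2t}\,(W-e^\eps W').
\]
Any positive $\delta_0$ below this limit will do.
\end{proof}

The central part of this proof also refutes the privacy claims in Lemmas~1 and~3 of \cite{DKNOP23}; for the latter, condition on the leaked noise being zero.

\paragraph{Three servers.}
Take $k=3$, $c=1$ and $e^\eps=4$.
Then $W=3/5$, $W'=1/10$ and $\Pr[E]=1/8$.
The limit is $1/40$, so the claimed guarantee fails for every $\kappa\ge6$.

\paragraph{Other ways to break ties.}
Under any rule, deterministic or random, one index wins the tie $(0,0)$ with probability at least $1/2$; say index $1$.
On the sum $(0,\gamma/2-1)$ it then wins the central comparison with probability at least $p/2$, by considering $\eta_2=0$.
On the neighboring sum $(0,\gamma/2)$ it needs $\eta_1\ge\gamma/2$, which has probability $q^{\gamma/2}$.
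The ratio is unbounded as $\gamma$ grows, and the event $E$ transfers it to the protocol.

\paragraph{What remains true.}
Put $\eps'=(\gamma+1)\eps/2$.
With a fixed offset, adding $\gamma\one$ to the input still preserves the winner.
So \eqref{eq:chain} holds with $\gamma\one$, $(\gamma+1)\vc e_i$ and $e^{\eps'}$ in place of $\one$, $2\vc e_i$ and $e^\eps$.
Section~\ref{sec:protocol} uses the randomness of the offsets only through \eqref{eq:chain}.
Taking $\beta=2^{-\kappa}/(2(1+e^{\eps'}))$ in \eqref{eq:param}, we conclude that the original protocol is $(\eps',2^{-\kappa})$-differentially private, with the error bound of Theorem~\ref{thm:main}.
Since $W/W'\ge pe^{\eps'}$, no bound valid for all $\kappa$ can lower $\eps'$ by more than $\ln(1/p)$.

\section{Related work}

The closest work is \cite{DKNOP23}, to which everything in Algorithm~\ref{alg:mpc} except the offsets is due.
We know of no earlier correction of it, though we have not checked its 2024 conference version.
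It builds on the multi-central model of Steinke~\cite{Ste20} and on negative binomial noise shares~\cite{GX17}.
Asi et al.~\cite{AFNNTZ26} recently approached distributed selection differently, through a sparse vector primitive.

Raising only the winner's noise is the classical argument for report-noisy-max~\cite{DR14}, and the two inequalities in \eqref{eq:chain} are that argument.
Ding et al.~\cite{DKS21} use the memorylessness of one-sided noise to identify noisy argmax with permute-and-flip~\cite{MS20}.
Our addition is the equality in \eqref{eq:chain}, which carries the argument through rounding.

Shifting at random before rounding is an old device, used for example by Saks and Zhou~\cite{SZ99}.
In differential privacy, Ghentiyala~\cite{Ghe25} and Kalinin and Pagh~\cite{KP26} use it to save random bits.
There the noisy vector is already private, and rounding is post-processing.
Here the noisy vector is not $\eps$-differentially private, and our proof needs the offset to be secret.
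Its role resembles that of the noisy threshold in the sparse vector technique~\cite{DR14}, which also absorbs a shift of many scores at once.

Local truncation of shares goes back at least to Mohassel and Zhang~\cite{MZ17}.
Li et al.~\cite{LDH23} pointed out that the outcome of such probabilistic truncation is correlated with the parties' views.
For this reason Section~\ref{sec:protocol} analyzes the shares and the output jointly.

\end{document}
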